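# The critical nonlinearity for inexact Uzawa algorithms with nonsymmetric Jacobians

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Uzawa algorithms that take one exact or inexact Newton step per iteration. The nonlinear block is differentiable, Lipschitzian and strongly monotone, and the preconditioner dominates the symmetrized Schur complements. Let $\alpha$ bound the nonsymmetry of the Jacobians. Let $\omega$ and $\delta$ be global bounds for the relative errors of linearization and of the inner solver, both measured in the energy norm of the current Jacobian. Put $\kappa=1+\alpha\omega$. We prove linear convergence from every initial guess when $\omega\kappa+\delta\kappa^{3/2}\le\exp(-c\sqrt{\log 2\kappa})$, with $c$ an absolute constant. Smooth examples with periodic iterates exist whenever the left-hand side exceeds an absolute constant. For exact inner solves, the critical nonlinearity is therefore $\omega=\alpha^{-1/2+o(1)}$ as $\alpha\to\infty$.

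*Mathematics subject classification*: primary 65H10; secondary 65F10, 47H05.

*Keywords and phrases*: inexact Uzawa algorithm, Newton's method, global convergence, energy norm, nonsymmetric Jacobian.

## 1. Introduction

We consider the nonlinear saddle-point system
$$F(x)+B^Ty=f,\qquad Bx-Cy=g. \tag{1.1}$$
Here $B$ is an $m\times n$ matrix, $C$ is symmetric positive semi-definite, and $F:\mathbb R^n\to\mathbb R^n$ is differentiable, Lipschitzian and strongly monotone. We do not assume that $F$ is a gradient.

For linear symmetric problems, Bramble, Pasciak and Vassilev [2] analysed the Uzawa iteration with an inexact inner solver, and Bacuta [1] showed that any fixed relative inner error below $1/3$ is sufficient. Linear nonsymmetric problems are treated in [3, 4]. Chen [6] and Hu and Zou [8] extended the method to nonlinear systems; see [9] for further sufficient conditions. For gradient maps, Chen and Wei [5] proved global linear convergence of related iterations in fixed inner products.

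Hu and Zou measure the linearization error of $F$ in the energy norm of the Jacobian at the solution. Since that norm is unknown, Li, Huang and Li [12] replaced it by the norm of the Jacobian at the current iterate. They also allowed nonsymmetric Jacobians, with sector constant $\alpha$, and reduced the inner iteration to one Newton step. Their convergence theorems are local [12, Remark 3.6], and their conditions force $\alpha<\sqrt2$.

We ask what this change of norm costs. *If the hypotheses of [12] hold on the whole space, how small must the relative linearization error $\omega$ be for the iteration to converge from every initial guess?*

In a fixed norm, $\omega<1$ makes every Newton step a contraction, whatever $\alpha$ is. In the norm of the current Jacobian, each step still reduces the error by the factor $\omega$, but successive steps do so in different norms. For convex minimization, Karimireddy, Stich and Jaggi [10] handle such norms by assuming that the Hessians are comparable and using descent of the objective. In our setting there is no objective, and the direct comparison of norms works only for $\omega<1/\alpha$.

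The answer lies between these two scales. Let $\delta$ be the relative error of the inner solver, let $\kappa=1+\alpha\omega$, and assume (2.1)–(2.4) below. We prove that, for absolute constants $c_1$ and $c_2$,
$$\begin{aligned}
\omega\kappa+\delta\kappa^{3/2}&\le e^{-c_1\sqrt{\log 2\kappa}} &&\text{guarantees global linear convergence},\\
\omega\kappa+\delta\kappa^{3/2}&\ge c_2 &&\text{permits a cycle}.
\end{aligned}\tag{1.2}$$
With exact inner solves, the critical nonlinearity is thus $\alpha^{-1/2+o(1)}$. Below it, the admissible inner error decays like $(\alpha\omega)^{-3/2+o(1)}$ as $\alpha\omega$ grows. In particular, nonsymmetry restricts the inner tolerance only through the product $\alpha\omega$. We do not know whether the subpolynomial factor in (1.2) can be removed.

The proof measures errors by centred level sets of a monotone map. The idea comes from the sections of convex functions in Monge–Ampère theory [7, 11], but no doubling condition is used here. The use of cocoercivity for the dual update is classical [13].

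Section 2 states the hypotheses and algorithms. Section 3 proves convergence, and also gives a condition with explicit constants for the range $\alpha\omega<1$. Section 4 constructs the cycles.

## 2. Algorithms

Let $A(x)$ be the Jacobian of $F$ at $x$, let $A_s(x)$ be its symmetric part, and put $\|v\|_x=(A(x)v,v)^{1/2}$. Let $Q_B$ be symmetric positive-definite. We assume that there are $\alpha\ge1$, $\omega\in(0,1)$ and $\gamma\in[0,1)$ such that, for all $x,h,v,w\in\mathbb R^n$,
$$(A(x)v,w)\le\alpha\|v\|_x\|w\|_x, \tag{2.1}$$
$$\|A(x)^{-1}(F(x+h)-F(x))-h\|_x\le\omega\|h\|_x, \tag{2.2}$$
$$(1-\gamma)Q_B\le BA_s(x)^{-1}B^T+C\le Q_B. \tag{2.3}$$
These are conditions (2.6), (2.12) and (2.13) of [12], imposed uniformly. The algorithms are those of [12].

**Algorithm 1.** Starting from $(x_0,y_0)$, compute
$$x_{i+1}=x_i+A(x_i)^{-1}(f-F(x_i)-B^Ty_i),\qquad y_{i+1}=y_i+Q_B^{-1}(Bx_{i+1}-Cy_i-g).$$

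**Algorithm 2.** Proceed as in Algorithm 1, with $A(x_i)^{-1}$ replaced by any map $\phi_i$ such that, for a fixed $\delta\in[0,1)$ and all $v$,
$$\|\phi_i(v)-A(x_i)^{-1}v\|_{x_i}\le\delta\|A(x_i)^{-1}v\|_{x_i}. \tag{2.4}$$

Algorithm 1 is the case $\delta=0$. After the substitution $y\mapsto Q_B^{1/2}y$, we may assume in the proofs that $Q_B=I$. Then (2.3) gives $\|Bv\|\le\|v\|_x$ for every $x$.

The inverse $\Phi=F^{-1}$ is differentiable, Lipschitzian and strongly monotone. For $z=F(x)$, write
$$P(z)=A(x)^{-1},\qquad \|v\|^*_z=(P(z)v,v)^{1/2}=\|P(z)v\|_x,$$
and define the remainder $T_z$ by
$$\Phi(z+h)-\Phi(z)=P(z)(h+T_z(h)).$$
Eliminating $x$ from (1.1) leaves the equation $G(y)=0$, where
$$G(y)=Cy+g-B\Phi(f-B^Ty).$$

Along the iteration we use the notation
$$\xi_i=f-B^Ty_i,\quad u_i=\Phi(\xi_i),\quad z_i=F(x_i),\quad r_i=\xi_i-z_i,\quad d_i=x_{i+1}-u_i,$$
$$G_i=G(y_i),\quad p_i=y_{i+1}-y_i=-G_i+Bd_i,\quad b_i=\|Bd_i\|,\quad \sigma_i=(G_{i+1}-G_i,p_i)^{1/2}.$$
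Finally, put $\kappa=1+\alpha\omega$ and $\vartheta=(1-\gamma)/\alpha^2$. We write $X\lesssim Y$ if $X\le cY$ for an absolute constant $c$.

## 3. Convergence analysis of the Uzawa algorithms

Conditions (2.1)–(2.4) are assumed throughout this section. We begin with the properties of $\Phi$ and $G$.

**Lemma 3.1.** *If $\omega\le1/2$, then for all $z,h,v,w$,*
$$(P(z)v,w)\le\alpha\|v\|_z^*\|w\|_z^*,\qquad \|T_z(h)\|_z^*\le2\omega\|h\|_z^*, \tag{3.1}$$
$$(\Phi(z+h)-\Phi(z),h)\le2\kappa(\|h\|_z^*)^2. \tag{3.2}$$

*Proof.* Let $z=F(x)$. The first inequality is (2.1) applied to $Pw$ and $Pv$. Put $e=\Phi(z+h)-\Phi(z)$. By (2.2),
$$\|T_z(h)\|_z^*=\|e-Ph\|_x\le\omega\|e\|_x\le\omega(\|h\|_z^*+\|T_z(h)\|_z^*),$$
which gives the second. Inequality (3.2) follows from (3.1) and the definition of $T_z$. □

**Lemma 3.2.** *For all $y,y'$,*
$$(G(y')-G(y),y'-y)\ge\max\{\|G(y')-G(y)\|^2,\ \vartheta\|y'-y\|^2\}. \tag{3.3}$$
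*Consequently $G$ is $1$-Lipschitzian, (1.1) has a unique solution $(x^*,y^*)$, and*
$$\|G_{i+1}\|^2\le\|G_i\|^2-\sigma_i^2+2\sigma_ib_i. \tag{3.4}$$

*Proof.* The Jacobian of $G$ is $G'=C+BA^{-1}B^T$, with $A=A(x)$ and $x=\Phi(f-B^Ty)$. For a vector $p$ put $v=A^{-1}B^Tp$. Then $(G'p,p)=(Cp,p)+\|v\|_x^2$. By the Cauchy–Schwarz inequality and (2.3),
$$(G'p,q)=(Cp,q)+(v,B^Tq)\le(G'p,p)^{1/2}\|q\|\quad\text{for all }q.$$
Thus $\|G'p\|^2\le(G'p,p)$. Also, (2.1) gives
$$(A_s^{-1}B^Tp,B^Tp)^{1/2}=\sup_{w\neq0}\frac{(Av,w)}{\|w\|_x}\le\alpha\|v\|_x,$$
so $(G'p,p)\ge\vartheta\|p\|^2$ by (2.3). Integrating along a segment proves (3.3). For (3.4), expand $\|G_i+(G_{i+1}-G_i)\|^2$ and use $G_i=Bd_i-p_i$ and $\|G_{i+1}-G_i\|\le\sigma_i$. □

We now introduce gauges defined by secants. For $z\in\mathbb R^n$ and $R>0$, let
$$E_z(h)=(\Phi(z+h)-\Phi(z-h),h),\qquad |h|_{z,R}=\inf\{t>0:E_z(h/t)\le R\}.$$
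The function $E_z$ is continuous and even. For $h\ne0$, the quotient $E_z(th)/t$ increases with $t>0$. Hence the gauge is absolutely homogeneous and nonincreasing in $R$. Moreover, $|h|_{z,R}\le1$ exactly when $E_z(h)\le R$, equality holds in one exactly when it holds in the other, and
$$|h|_{z,R/2}\le2|h|_{z,R}. \tag{3.5}$$

**Lemma 3.3.** *Let $\omega\le1/2$. Fix $z$ and $R$, and write $|\cdot|=|\cdot|_{z,R}$ and $\beta(v,w)=(\Phi(z+v)-\Phi(z),w)$.*

(a) *If $|v|,|w|\le1$, then $0\le\beta(v,v)\le R$ and $|\beta(v,w)+\beta(w,v)|\le4R$.*

(b) *For all $v,w$, we have $|v+w|\le8\max\{|v|,|w|\}$.*

(c) *If $|v|,|w|\le1$, then $|\beta(v,w)|\le64\alpha R$.*

(d) *If $|z'-z|\le1/8$, then $|w|_{z',R}\le64|w|$ for all $w$.*

(e) *For all $v$, we have $|v|\le2\sqrt{\kappa/R}\,\|v\|_z^*$.*

*Proof.* The function $\beta$ is linear in its second argument, and $E_z(v)=\beta(v,v)+\beta(-v,-v)$, with both terms nonnegative. Monotonicity gives, for all $v,w$,
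$$\beta(v,w)+\beta(w,v)\le\beta(v,v)+\beta(w,w). \tag{3.6}$$

(a) Apply (3.6) to the four pairs $(\pm v,\pm w)$. The left-hand sides sum to zero. The right-hand sides are nonnegative and sum to at most $4R$. So each left-hand side lies in $[-4R,4R]$.

(b) Let $|v|,|w|\le1$ and $e=(v+w)/8$. By (a), $\beta(v,e)+\beta(w,e)\ge-R/2$. By (3.6),
$$8\beta(e,e)=\beta(e,v)+\beta(e,w)\le2\beta(e,e)+2R+R/2.$$
Hence $\beta(e,e)\le5R/12$. The same bound holds for $-e$, so $|e|\le1$.

(c) By (b), the points $e(s,t)=(sv+tw)/8$ with $|s|,|t|\le1$ have gauge at most $1$. Let $\bar P$ be the mean of $P(z+e(s,t))$ over this square. Then $\bar Pw/4$ is the mean over $s$ of
$$\Phi(z+e(s,1))-\Phi(z+e(s,-1)).$$
Take inner products with $v$ and with $w$, and use (a) to exchange the arguments of $\beta$. This gives
$$|(\bar Pw,v)+\beta(v,w)|\le32R,\qquad(\bar Pw,w)\le32R.$$
In the same way, $(\bar Pv,v)\le32R$. By (3.1) and the Cauchy–Schwarz inequality,
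$$|(\bar Pw,v)|\le\alpha(\bar Pw,w)^{1/2}(\bar Pv,v)^{1/2}\le32\alpha R,$$
and (c) follows.

(d) Let $v=z'-z$ and $|w|=1/8$. Then $|v\pm w|\le1$, and (a) gives
$$E_{z'}(w)=\beta(v+w,w)-\beta(v-w,w)\le8R-2\beta(w,w)\le8R.$$
Hence $E_{z'}(w/8)\le R$.

(e) If $|v|=1$, then $R=E_z(v)\le4\kappa(\|v\|_z^*)^2$ by (3.2). □

The next lemma is the main estimate. It shows that a remainder which is small in the energy norm is also small in every gauge, with a loss of about $\kappa$. Let $N$ be the least positive integer with $16^{N^2}\ge2\sqrt\kappa$, and put
$$\Lambda=4^{6N},\qquad\text{so that}\quad \Lambda\le e^{18\sqrt{\log2\kappa}}. \tag{3.7}$$

**Lemma 3.4.** *If $\omega\Lambda\le1/2$ and $|h|_{z,R}\le1$, then*
$$\|h\|_z^*\lesssim\Lambda\kappa\sqrt R,\qquad|T_z(h)|_{z,R}\lesssim\Lambda^2\kappa\omega.$$

*Proof.* Dividing $\Phi$ by $R$ preserves $T_z$, (3.1) and (3.2), so we may take $R=1$. Write $\|\cdot\|$, $|\cdot|$, $P$ and $T$ for the objects at $z$, and put $\nu=2\omega\le1/\Lambda$.

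We first iterate the remainder. Set $h_0=e_0=h$ and $t_0=1$. For $j\ge0$ define $h_{j+1}=t_jT(e_j)$, and write
$$h_{j+1}=t_{j+1}e_{j+1},\qquad|e_{j+1}|=1,\qquad\beta(e_{j+1},e_{j+1})\ge\tfrac12.$$
The last condition is achieved by choosing the sign of $t_{j+1}$. If $h_{j+1}=0$, take $t_{j+1}=0$ and $e_{j+1}=0$. By (3.1), $\|h_j\|\le\nu^j\|h\|$. Put
$$a_j=|t_j|\nu^{-j},\qquad\beta_{ij}=(P(h_i+h_{i+1}),h_j)=t_it_j\beta(e_i,e_j).$$
Then $a_0=1$, and Lemma 3.3 gives
$$|\beta_{ij}+\beta_{ji}|\le4a_ia_j\nu^{i+j},\qquad|\beta_{0j}|\le64\alpha a_j\nu^j.$$
For $j\ge1$ we also have $\beta_{jj}\ge\frac12a_j^2\nu^{2j}$ and $a_j\le2\sqrt\kappa\|h\|$.

For $k\ge1$, consider the following identity, in which all indices are nonnegative:
$$\sum_{i+j=2k}(P(h_i+h_{i+1}),h_j+h_{j+1})=\sum_{i+j=2k}\beta_{ij}+\sum_{i+j=2k+1,\ j\ge1}\beta_{ij}.$$
The skew part of $P$ cancels on the left, so the left-hand side is at most $2(2k+1)\nu^{2k}\|h\|^2$. On the right, all terms except $\beta_{kk}$ and $\beta_{0,2k+1}$ occur in pairs $\beta_{ij}+\beta_{ji}$. Define $a_{-1}=\max\{\|h\|,\kappa\}$. Since $\alpha\nu\le2a_{-1}$, we obtain
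$$a_k^2\le4(2k+1)a_{-1}^2+8\sum_{j=1}^ka_{k-j}a_{k+j}+8\nu\sum_{j=0}^{k-1}a_{k-j}a_{k+j+1}+256a_{-1}a_{2k+1}. \tag{3.8}$$

Let $w_j=4^{j(j-3N)}$. We claim that the maximum of $a_jw_j$ over $-1\le j\le2N$ is attained at $j=-1$. Suppose not, and let $k$ be a maximizer. Clearly $k\ne0$. For $N\le j\le2N$,
$$a_jw_j\le2\sqrt\kappa\,a_{-1}16^{-N^2}\le a_{-1}.$$
Hence $1\le k\le N-1$, and every index in (3.8) lies in the range of the maximum. Using $a_j\le a_kw_k/w_j$, we find that the four terms on the right of (3.8), divided by $a_k^2$, are at most
$$8N\,4^{-2-6N},\qquad8\sum_{j\ge1}4^{-2j^2},\qquad8\nu\sum_{j\ge0}4^{3N-2-j^2-(j+1)^2},\qquad256\cdot4^{-8}.$$
These are smaller than $0.01$, $0.51$, $0.13$ and $0.01$, respectively. Their sum is less than $1$, which contradicts (3.8).

It follows that $a_1\le a_{-1}w_{-1}/w_1=\Lambda a_{-1}$. Therefore
$$\tfrac12\|h\|^2\le\|h_0+h_1\|^2=\beta_{00}+\beta_{01}\le1+128\kappa\Lambda a_{-1}.$$
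This implies $a_{-1}\le258\Lambda\kappa$, which proves the first assertion. The second follows from $|T(h)|=\nu a_1\le\nu\Lambda a_{-1}$. □

We next estimate the movement of the right-hand sides $\xi_i$. Fix $\ell=2^{14}$ and put
$$R_i=E_{z_i}(16r_i),\qquad\bar R_i=E_{\xi_i}(\ell(\xi_{i+1}-\xi_i)).$$
The point of the following lemma is that the dual iterates move along a nearly straight line. Their successive increments therefore control a longer, centred secant.

**Lemma 3.5.** *We have $\bar R_i\le2\ell^2\|p_i\|^2$ for all $i$, and*
$$\bar R_i\lesssim\sum_{|j-i|\le2\ell}(\sigma_j^2+b_j^2)\qquad\text{for }i\ge2\ell. \tag{3.9}$$

*Proof.* Let $y^\pm=y_i\pm\ell p_i$. Since $C\ge0$,
$$\bar R_i\le(G(y^+)-G(y^-),\ell p_i).$$
The first assertion follows because $G$ is $1$-Lipschitzian.

Denote the sum in (3.9) by $\Theta^2$. All implied constants below are absolute. Since $\|G_{j+1}-G_j\|\le\sigma_j$ and $p_j=Bd_j-G_j$, we have, for $|j-i|\le2\ell$,
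$$G_j=G_i+O(\Theta),\qquad p_j=p_i+O(\Theta),\qquad y_j=y_i+(j-i)p_i+O(\Theta).$$
In particular, $G(y^\pm)=G_{i\pm\ell}+O(\Theta)=G_i+O(\Theta)$. Monotonicity gives
$$0\le(G_{i\pm2\ell}-G(y^\pm),y_{i\pm2\ell}-y^\pm)=\pm(G_{i\pm2\ell}-G(y^\pm),\ell p_i)+O(\Theta^2).$$
Adding these two inequalities, we get
$$\bar R_i\le\ell(G_{i+2\ell}-G_{i-2\ell},p_i)+O(\Theta^2)=\ell\sum_{j=i-2\ell}^{i+2\ell-1}(G_{j+1}-G_j,p_j)+O(\Theta^2)=O(\Theta^2).$$
□

**Lemma 3.6.** *Put $\varepsilon=\Lambda^2(\omega\kappa+\delta\kappa^{3/2})$. If $\varepsilon$ is below a sufficiently small absolute constant, then*
$$b_i\lesssim\varepsilon\sqrt{R_i},\qquad R_{i+1}\le\tfrac12\max\{R_i,\bar R_i\}. \tag{3.10}$$

*Proof.* Let $s=A(x_i)\phi_i(r_i)-r_i$ and $h=z_{i+1}-z_i$, and write $T=T_{z_i}$. Then
$$h+T(h)=r_i+s,\qquad d_i=P(z_i)(s-T(r_i)),\qquad\|s\|_{z_i}^*\le\delta\|r_i\|_{z_i}^*.$$
Lemma 3.4 gives $\|r_i\|_{z_i}^*\lesssim\Lambda\kappa\sqrt{R_i}$. Hence
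$$b_i\le\|d_i\|_{x_i}\le(\delta+2\omega)\|r_i\|_{z_i}^*\lesssim\varepsilon\sqrt{R_i}.$$

Take any $R>\max\{R_i,\bar R_i\}$. Then $|r_i|_{z_i,R}\le1/16$, and Lemma 3.3(e) gives
$$|s|_{z_i,R}\lesssim\delta\Lambda\kappa^{3/2}\le\varepsilon.$$
Put $R'=\max\{R,E_{z_i}(h)\}$ and
$$w=\xi_i-z_{i+1}=r_i-h=T(h)-s.$$
Lemmas 3.4 and 3.3(b) give $|w|_{z_i,R'}\lesssim\varepsilon$. For small $\varepsilon$, it follows that $|h|_{z_i,R'}=|r_i-w|_{z_i,R'}\le1/2$. Thus $E_{z_i}(h)<R'$, and so $R'=R$.

We now move the centre twice, using Lemma 3.3(d). Since $|\xi_i-z_i|_{z_i,R}\le1/16$, we have $|w|_{\xi_i,R}\lesssim\varepsilon$. For small $\varepsilon$ this is at most $1/\ell$. Also $|\xi_{i+1}-\xi_i|_{\xi_i,R}\le1/\ell$, so
$$|r_{i+1}|_{\xi_i,R}=|(\xi_{i+1}-\xi_i)+w|_{\xi_i,R}\le8/\ell.$$
Since $z_{i+1}=\xi_i-w$, a second change of centre and (3.5) give
$$|r_{i+1}|_{z_{i+1},R/2}\le2\cdot64\cdot8/\ell=1/16.$$
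This means that $R_{i+1}\le R/2$. Letting $R$ decrease to $\max\{R_i,\bar R_i\}$ completes the proof. □

We can now prove the convergence theorems.

**Theorem 3.7.** *There is an absolute constant $c_1$ with the following property. If (2.1)–(2.4) hold and*
$$\omega\kappa+\delta\kappa^{3/2}\le e^{-c_1\sqrt{\log2\kappa}},\qquad\kappa=1+\alpha\omega, \tag{3.11}$$
*then Algorithm 2 converges from every initial guess, and*
$$\|x_i-x^*\|+\|y_i-y^*\|=O\Big(\Big(1-\frac{1-\gamma}{8\alpha^2}\Big)^{i/2}\Big).$$
*The constant in the last estimate may depend on the problem and the iteration, but not on $i$. The case $\delta=0$ covers Algorithm 1.*

*Proof.* By (3.7), a large $c_1$ makes $\varepsilon$ smaller than any prescribed absolute constant. Put
$$\lambda=(1-\vartheta/8)^{-1}\le\tfrac87,\qquad S_k=\sum_{i=0}^k\lambda^i(\sigma_i^2+b_i^2).$$

Estimate (3.9) involves future iterates, so we first need a crude growth bound. Let $Y_i=\max\{\|G_i\|,\sqrt{R_i}/\ell\}$. For small $\varepsilon$, (3.10) gives $b_i\le Y_i$. By (3.4), $\|G_{i+1}\|\le\|G_i\|+b_i$. By (3.10) and Lemma 3.5,
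$$\sqrt{R_{i+1}}/\ell\le\max\{Y_i,\|p_i\|\}.$$
Since $\sigma_i\le\|p_i\|\le\|G_i\|+b_i$, we conclude that $Y_{i+1}\le2Y_i$ and $\sigma_i\le2Y_i$. Hence
$$S_k=O(5^k). \tag{3.12}$$

Next, (3.3) gives $\sigma_i^2\ge\vartheta\|p_i\|^2\ge\frac12\vartheta\|G_i\|^2-b_i^2$. Thus (3.4) implies
$$\|G_{i+1}\|^2\le\|G_i\|^2-\tfrac12\sigma_i^2+2b_i^2\le\lambda^{-1}\|G_i\|^2-\tfrac14\sigma_i^2+\tfrac94b_i^2.$$
Multiply by $\lambda^{i+1}$, sum over $i\le k$, and use (3.10):
$$\lambda^{k+1}\|G_{k+1}\|^2+S_k\lesssim\|G_0\|^2+\varepsilon^2\sum_{i=0}^k\lambda^iR_i. \tag{3.13}$$
Since $R_{i+1}\le\frac12(R_i+\bar R_i)$ and $\lambda/2\le4/7$, Lemma 3.5 gives
$$\sum_{i=0}^k\lambda^iR_i\lesssim R_0+\sum_{i=0}^k\lambda^i\bar R_i\lesssim R_0+\sum_{i<2\ell}\lambda^i\bar R_i+S_{k+2\ell}. \tag{3.14}$$
Therefore
$$S_k\le K+c\varepsilon^2S_{k+2\ell},$$
where $c$ is absolute and $K$ is independent of $k$. We may require $c\varepsilon^25^{2\ell}<1$. Iterating this inequality and using (3.12) shows that $S_k\le K/(1-c\varepsilon^2)$ for all $k$.

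By (3.13) and (3.14), both $\|G_i\|^2$ and $R_i$ are $O(\lambda^{-i})$. Strong monotonicity of $G$ and $\Phi$ shows that $\|y_i-y^*\|$ and $\|r_i\|$ are $O(\lambda^{-i/2})$. The same bound holds for $\|x_i-x^*\|$, because $x_i=\Phi(f-B^Ty_i-r_i)$. □

The constant $c_1$ obtained above is very large. When $\alpha\omega<1$, the energy norms can be compared directly, and the constants are moderate.

**Theorem 3.8.** *Assume (2.1)–(2.4) and $\alpha\omega<1$. Algorithm 2 converges linearly from every initial guess if*
$$\chi:=(\omega+\delta+\omega\delta)\sqrt{\frac{1+\alpha\omega}{1-\alpha\omega}}<\frac13.$$

*Proof.* Write $\chi=\eta D$, where $\eta=\omega+\delta+\omega\delta$. By (2.1) and (2.2),
$$|(F(x+h)-F(x),h)-\|h\|_x^2|\le\alpha\omega\|h\|_x^2.$$
Apply this at two points with $th$ in place of $h$, divide by $t^2$, and let $t\to\infty$. Since $F$ is Lipschitzian, the norm $\|h\|_{\max}=\sup_x\|h\|_x$ satisfies $\|h\|_{\max}\le D\|h\|_x$ for every $x$.

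Put $\rho_i=\|x_i-u_i\|_{\max}/D$. Conditions (2.2) and (2.4) give
$$b_i\le\|d_i\|_{x_i}\le\eta\|x_i-u_i\|_{x_i}\le\chi\rho_i.$$
Moreover,
$$\sigma_i^2\ge(F(u_{i+1})-F(u_i),u_{i+1}-u_i)\ge D^{-2}\|u_{i+1}-u_i\|_{\max}^2.$$
Hence $\rho_{i+1}\le\chi\rho_i+\sigma_i$, and so $\rho_{i+1}^2\le\chi\rho_i^2+\sigma_i^2/(1-\chi)$. For $V_i=\|G_i\|^2+\frac12(1-\chi)\rho_i^2$, inequality (3.4) now yields
$$V_{i+1}-V_i\le-\tfrac12\sigma_i^2+2\chi\sigma_i\rho_i-\tfrac12(1-\chi)^2\rho_i^2.$$
This quadratic form is negative-definite for $\chi<1/3$. Since $\|G_i\|\le\sigma_i/\sqrt\vartheta+\chi\rho_i$, the sequence $V_i$ decreases geometrically. □

**Remark 3.9.** In the test problem of [8] and [12, Section 4], the Jacobian is the sum of a constant symmetric matrix $E\ge I$ and a diagonal matrix with entries in $[-1/40,1/5]$. Thus $\alpha=1$ and $\omega=3/13$ are admissible. With the preconditioner used in [12], Theorem 3.8 gives convergence from every initial guess, for Algorithm 1 and for Algorithm 2 with $\delta\le0.025$.

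## 4. Examples

We show that neither term on the left of (3.11) can be improved by a power of $\kappa$. Both examples are built from planar maps with a large constant skew part. Let
$$J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$

**Lemma 4.1.** *Let $K,k\ge1$, and let $U:\mathbb R^2\to\mathbb R^2$ be smooth with bounded first derivatives. Suppose that $s_j=\partial_jU_j$ is bounded below by a positive constant for $j=1,2$. Suppose also that, at every point $x$:*

(i) *$s_1s_2\ge1$, $|\partial_2U_1|\le\frac12$ and $|\partial_1U_2|\le\frac12$;*

(ii) *every horizontal difference quotient of $U_1$ based at $x$ is at most $K\sqrt{s_1/s_2}$, and every vertical difference quotient of $U_2$ based at $x$ is at most $K\sqrt{s_2/s_1}$.*

*Then $F(x)=U(x)+kJx$ is Lipschitzian and strongly monotone. It satisfies (2.1) with constant $2k$ and (2.2) with constant $7K/k$.*

*Proof.* Write $A=A_s+k'J$ and $\Delta=\operatorname{diag}(s_1,s_2)$. Then
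$$|k'-k|\le\tfrac12,\qquad\tfrac12\Delta\le A_s\le\tfrac32\Delta,\qquad\det A_s\ge\tfrac34.$$
The best constant in (2.1) is $(1+k'^2/\det A_s)^{1/2}\le2k$.

Let $w=F(x+h)-F(x)-A(x)h$. Moving first horizontally for $w_1$, and first vertically for $w_2$, gives
$$|w_1|\le K\sqrt{s_1/s_2}\,|h_1|+|h_2|,\qquad|w_2|\le|h_1|+K\sqrt{s_2/s_1}\,|h_2|.$$
Since $(A^{-1})_s=\operatorname{adj}(A_s)/(\det A_s+k'^2)$, we obtain
$$\|A^{-1}w\|_x^2\le\frac6{k^2}(s_2w_1^2+s_1w_2^2)\le\frac{6(K+1)^2}{k^2}(\Delta h,h)\le\frac{48K^2}{k^2}\|h\|_x^2.$$
□

Let $\theta$ be a smooth even function that is nonincreasing in $|t|$, equals $1$ for $|t|\le1/4$, and vanishes for $|t|\ge1/2$. For $a>0$ put $\psi_a(t)=a\arctan(t/a)$. Then $|\psi_a|\le2a$, $0<\psi_a'\le1$, and
$$\frac{\psi_a(t')-\psi_a(t)}{t'-t}\le9\sqrt{\psi_a'(t)}. \tag{4.1}$$
To check (4.1), take $a=1$. The case $|t|\le1$ is immediate. For $|t|>1$, the quotient is at most $2\pi/|t|$ if $|t'-t|\ge|t|/2$, and at most $(1+t^2/4)^{-1}$ otherwise.

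**Example 1: a cycle with exact inner solves.** Fix $k\ge5$. For small $a$, define
$$u(s,t)=s+p[\psi_a(s-1)+\psi_a(s+1)]\theta(t),\qquad U(s,t)=(u(s,t),u(t,s)),$$
where $p$ is determined by
$$p\big[(1+\psi_a'(2))(1-1/k)-\psi_a(2)\big]=k+1/k. \tag{4.2}$$
For small $a$ we have $k<p<2k$, and condition (i) of Lemma 4.1 holds.

If $\theta(t)\ne0$, then $s_2\le2$, and (4.1) bounds the horizontal quotients by $1+18\sqrt{ps_1}$. If $\theta(t)=0$, these quotients equal $s_1=1$, while $s_2\le1+2p$. The vertical quotients are treated symmetrically. Thus Lemma 4.1 applies with $K\lesssim\sqrt k$, and $F=U+kJ$ satisfies (2.2) with a constant $\lesssim k^{-1/2}$.

At $X=(1,1/k)^T$, put $q=1+p(1+\psi_a'(2))$. Then
$$A(X)=\begin{pmatrix}q&-k\\k&1\end{pmatrix},\qquad A(X)X-F(X)=\begin{pmatrix}q-1-p\psi_a(2)\\0\end{pmatrix}=A(X)\begin{pmatrix}1/k\\-1\end{pmatrix},$$
where the last equality is (4.2). The Newton step for $F(x)=0$ therefore sends $X$ to $-JX$. Since $F$ commutes with $J$, this gives a cycle of length four.

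The cycle is attracting for small $a$. Indeed, the derivative of the Newton map at $X$ is
$$v\mapsto A(X)^{-1}F''(X)[v,X+JX],$$
and the only nonzero second derivative of $F$ at $X$ is $p\psi_a''(2)$, which tends to zero with $a$.

**Example 2: a cycle caused by the inner error.** Fix $K\ge1$ and $k\ge K^2$. Choose $b>0$ small, then $a>0$ much smaller, and define
$$\begin{aligned}
U_1(s,t)&=s+K^2\psi_a(s-1)-(1-1/K)\psi_a(s)\theta(s)\theta(t/b),\\
U_2(s,t)&=2t+2K\psi_b(t)\theta(s).
\end{aligned}$$
Since $\psi_a\theta'\le0$, we have $s_1\ge1/K$. Also $2\le s_2\le4K$. If $|s|\le1/4$ and $|t|\le b/2$, then $s_2\ge8K/5$; elsewhere $s_1\ge1/2$. The off-diagonal derivatives are $O(Kb)$ and $O(a/b)$. Hence condition (i) of Lemma 4.1 holds.

For $|s|\le1/2$, the horizontal quotients, and hence $s_1$, are at most $2$, and the vertical quotients are at most $4K$. For $|s|\ge1/2$, we have
$$s_1=1+K^2\psi_a'(s-1)\le2K^2,\qquad s_2=2.$$
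There the horizontal quotients are at most $11K\sqrt{s_1}$ by (4.1), and the vertical quotients equal $2$. So Lemma 4.1 applies with $16K$ in place of $K$, and $F=U+kJ$ satisfies (2.2) with constant $112K/k$.

Put $f_0=(-K^2,0)^T$. For every point $X=(1,t)^T$, we have $F(X)-A(X)X=f_0$. The Newton step for $F(x)=f_0$ therefore sends $X$ to $0$. Note that $\|X\|_X\ge K$.

At the origin, $A_s=\operatorname{diag}(s_1,s_2)$ with $s_1\le2/K$ and $s_2=2+2K$. The Newton step sends $0$ to
$$Z=-\frac{K^2(1+\psi_a(-1))}{s_1s_2+k^2}\begin{pmatrix}s_2\\-k\end{pmatrix},\qquad|Z_1|\le4K^3/k^2\le4.$$
Choose $t=Z_2$. Then $\|X-Z\|_0\le5\sqrt{2/K}\le8K^{-1/2}$.

Now take the direct sum $F\oplus F$ on $\mathbb R^4$, with right-hand side $(f_0,f_0)$. The exact Newton step sends $(X,0)$ to $(0,Z)$, and the correction has energy norm at least $K$. An inner solver with relative error $8K^{-3/2}$ may therefore return $(0,X)$ instead. By symmetry, it may then return $(X,0)$. This is a cycle of length two.

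**Theorem 4.2.** *There are absolute constants $c_2,c_3$ such that the following hold for all $\alpha\ge1$, $\omega\in(0,1)$ and $\delta\in[0,1)$.*

(a) *If $\alpha\omega^2\ge c_3$, there is a smooth problem (1.1) with $n=3$ and $m=1$, satisfying (2.1)–(2.3) with $\gamma=0$, on which Algorithm 1 fails to converge from a nonempty open set of initial guesses. The failure persists for every other choice of $Q_B$.*

(b) *If $\omega\kappa+\delta\kappa^{3/2}\ge c_2$, there are a smooth problem with $n\le5$ and $m=1$, satisfying (2.1)–(2.3) with $\gamma=0$, and an inner solver satisfying (2.4), for which Algorithm 2 has a nonconstant periodic orbit.*

*Proof.* Direct sums preserve (2.1) and (2.2). In either example, append one scalar unknown $x'$ on which $F$ acts as the identity, with right-hand side zero. Let $B$ select $x'$, and take $C=0$, $g=0$ and $Q_B=1$. Then (2.3) holds with $\gamma=0$. The original components follow the iteration described in the example, and the value $x'=y=0$ is preserved.

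For (a), take $k=\alpha/2$ in Example 1. If $c_3$ is large enough, then $k\ge5$ and the constant in (2.2) is at most $\omega$. The first two components of the iterates do not depend on $y$ or $Q_B$.

For (b), we may assume by (a) that $\alpha\omega^2<c_3$. Then $\omega\kappa\le1+c_3$, and so
$$\delta\kappa^{3/2}\ge c_2-1-c_3.$$
In Example 2 take $k=\alpha/2$ and $K=c\alpha\omega$, where $c=\min\{1/224,(2c_3)^{-1/2}\}$. Then $112K/k\le\omega$ and $K^2\le k$. If $c_2$ is large enough, then $\kappa$ is large, $K\ge c\kappa/2\ge1$, and $\delta\ge8K^{-3/2}$. □

**Corollary 4.3.** *Let $\omega^*(\alpha)$ be the supremum of the $\omega\in(0,1)$ for which Algorithm 1 converges from every initial guess on every problem satisfying (2.1)–(2.3), in every dimension and for every $\gamma$. Then*
$$\tfrac12\,\alpha^{-1/2}e^{-c_1\sqrt{\log4\alpha}}\le\omega^*(\alpha)\le\sqrt{c_3}\,\alpha^{-1/2}.$$

*Proof.* The upper bound is Theorem 4.2(a). For the lower bound, the stated value of $\omega$ satisfies (3.11) with $\delta=0$, because $\omega\kappa=\omega+\alpha\omega^2$ and $\kappa\le2\alpha$. □

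The cycle in Example 1 is already a cycle of Newton's method without constraints. Theorem 3.7 therefore shows that, up to a subpolynomial factor, coupling a single Newton step to the Uzawa update imposes no further restriction on $\omega$. Whether $\omega^*(\alpha)$ has exactly the order $\alpha^{-1/2}$ remains open.
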